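# Nearly Tight Bounds on the Number of Forests for Entrywise Label Propagation on Signed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The MultiTreeQ algorithm of Sun and Zhang estimates the label propagation operator $Q$ of an undirected signed graph by averaging random forests. Its guarantee for entrywise error $\epsilon$ requires order $\epsilon^{-2}$ forests, times a graph-dependent factor. We determine, up to logarithmic factors, how far this number can be reduced when the forests may be dependent and each label may use its own weights.

For every graph we construct a random family of $O(\epsilon^{-1}\log^3(2/\epsilon))$ forests in which each label takes the plain average of a subfamily. Each entry is then within $\epsilon$ with probability at least $0.9$. The size is independent of the numbers of nodes, labels and negative cycles.

Conversely, some graphs need $\Omega(\epsilon^{-1})$ forests however they are chosen. The independent samples of MultiTreeQ can need $\Omega(\epsilon^{-2})$ under arbitrary real weights, and exponentially many under convex weights. Our construction takes $Q$ as input, so it locates the limit of forest estimators and is not a faster algorithm.

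## 1 Introduction

Semi-supervised learning and leader-follower opinion dynamics on a signed graph both lead to the operator $Q=-L_{U,U}^{-1}L_{U,L}$. Sun and Zhang [1] express $Q$ as an expectation over Signed Multi-Rooted Spanning Trees (SMRSTs). Their algorithm estimates each entry within $\epsilon$, with probability $1-\delta$, from $O((\alpha/\beta)^2\epsilon^{-2}\log(4/\delta))$ samples. Here $\alpha/\beta$ is the ratio of the largest importance weight to the mean one. Their Rao-Blackwellization lowers the variance but leaves the guarantee unchanged.

It is natural to ask whether better-chosen forests can improve the exponent $2$. For a single label, the level sets of its column suggest that $O(1/\epsilon)$ forests suffice. Treating the labels separately, however, costs $|V_L|/\epsilon$ forests, and the experiments of [1] label one node in every hundred.

To do better, one forest must serve many labels, whose trees must be connected and disjoint. Their level sets can intersect pairwise, as happens when every pair of labels has a common neighbor of degree two. We overcome this by showing that each entry depends on only two walks, which can be chosen to meet few level sets of other labels.

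Our contributions are as follows.

- **A nearly optimal family.** On every graph, $O(\delta^{-1}\epsilon^{-1}\log^3(2/\epsilon))$ dependent SMRSTs, averaged over label-specific subfamilies, give each entry within $\epsilon$ with probability $1-\delta$ (Theorem 4.2). Medians reduce the factor $\delta^{-1}$ to $\log(2/\delta)$.
- **Common weights.** If subtrees may be pruned and weights may be negative, one linear combination of $\epsilon^{-1}\operatorname{polylog}(n/\epsilon)$ forests approximates all entries at once (Theorem 4.4).
- **Lower bounds.** The factor $1/\epsilon$ is necessary. No reweighting of the samples of MultiTreeQ achieves it, with or without Rao-Blackwellization (Theorems 5.1–5.3).

The upper bounds are existence results: the forests are built from $Q$.

## 2 Related Work

**Forest estimators.** Pilavcı et al. [3] introduced root-based estimators for graph interpolation and their conditional expectations. Jaquard et al. [4] treat connection graphs, and Sun and Zhang [2] treat the forest matrix of signed digraphs. The samplers descend from Wilson's algorithm [5] and its cycle-retaining version [6, 7]. All these estimators average independent samples and converge at the Monte Carlo rate.

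**Small averages.** Any convex combination of $N$-dimensional vectors with entries in $[-1,1]$ is entrywise within $\epsilon$ of an average of $O(\epsilon^{-2}\log N)$ of them [8]. Rotor walks estimate hitting probabilities from one starting node at rate $1/l$, with a constant that depends on the chain [9]. We know of no earlier near-$1/\epsilon$ bound for forests that is uniform over graphs and label sets. Chatterjee and Diaconis [10] explain why importance sampling can need exponentially many samples. Theorem 5.3 is an elementary instance of that phenomenon which covers all convex weights.

**Techniques used here.** Thresholding a fractional labeling is standard in rounding [11], where the label classes need not be connected. Our tilted walk is a truncated Doob transform [12]. Assigning random colors to keep heavy items apart is the idea behind hashing sketches [13]. The new steps are the load bound for tilted walks and the packing of level sets into forests.

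## 3 Preliminaries

### 3.1 Graphs and Operators

Let $G$ be an undirected graph on $n$ nodes $V=V_U\cup V_L$ with real weight matrix $W$. Throughout, every unlabeled node has a path to the labeled set $V_L$. Let $D_{uu}=\sum_v|W_{uv}|$, $L=D-W$ and $P=D^{-1}|W|$.

Extend $Q$ to labeled rows by the identity matrix. Let $H_{vj}$ be the probability that the walk with transition matrix $P$, started at $v$, first enters $V_L$ at $j$. Then

$$|Q_{vj}|\le H_{vj},\qquad \sum_{j\in V_L}H_{vj}=1. \tag{1}$$

### 3.2 The Signed Walk

The signed walk has states $(v,\tau)\in V\times\{\pm1\}$. From an unlabeled node $u$ it moves from $(u,\tau)$ to $(v,\tau\operatorname{sgn}W_{uv})$ with probability $P_{uv}$. It stops on $V_L$. We write $p(x,x')$ for its transition probabilities.

A function $f$ on states is *harmonic* if $f(x)=\sum_{x'}p(x,x')f(x')$ at every unlabeled state. Constants are harmonic, and so is $(v,\tau)\mapsto\tau Q_{vj}$.

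### 3.3 Forest Estimators

An SMRST $\phi$ gives each unlabeled node one outgoing edge, so that every directed cycle is negative. If the path from $i$ ends at the label $j$, then $X_{ij}(\phi)$ is the sign of that path. Otherwise $X_{ij}(\phi)=0$.

Let $C$ be the component of $i$ in $\phi$ after the labels are removed. The Rao-Blackwellized value of [1] is

$$\bar X_{ij}(\phi)=\frac{\sum_{u\in C}\operatorname{sgn}(i\to u)\,W_{uj}}{\sum_{u\in C}\sum_{j'\in V_L}|W_{uj'}|},$$

where $\operatorname{sgn}(i\to u)$ is the sign of the path in $C$. It is $0$ if $C$ contains a cycle.

MultiTreeQ draws independent SMRSTs from $\mathbb P_0(\phi)\propto\prod_{e\in\phi}|W_e|$. It averages the matrices $\bar X(\phi)$ with weights proportional to $2^{c(\phi)}$, where $c(\phi)$ counts cycles.

A *pruned forest* is a set of disjoint trees, each rooted at a label and containing no other label, that need not cover $V_U$. Its matrix $X$ is defined as above, with zero rows at uncovered nodes.

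## 4 Forest Packing Framework

Fix $\epsilon,\delta\in(0,1)$. Let $M=2^K$ be the least power of two with $M\ge1+4/\epsilon$, so that $M\ge8$. Proofs not given here are in Appendix A.

### 4.1 Level Sets and Load

For a label $j$, a level $1\le s<M$ and a scale $0\le m<K$, define the *level set* and the *territory*

$$S_{j,s}=\{v\in V:|Q_{vj}|>s/M\},\qquad Z_{j,m}=\{v\in V:H_{vj}\ge2^m/M\}.$$

Both contain $j$ and no other label. By (1), $S_{j,s}\subseteq Z_{j,m}$ whenever $s\ge2^m$.

An edge $uv$ is *$j$-consistent* if $W_{uv}Q_{uj}Q_{vj}>0$. A path of such edges from $i$ to $j$ has sign $\operatorname{sgn}Q_{ij}$.

The *load* of a node set $A$ is

$$\lambda(A)=\sum_{j\in V_L}\sum_{m=0}^{K-1}\frac{2^m}{M}\,\mathbb I(A\cap Z_{j,m}\ne\emptyset).$$

The load of a walk is the load of its node set. Load is monotone and subadditive.

We need walks that stay inside a level set and have small load. For a harmonic $f$, put $f^+=\max(f,0)$. The *$f$-tilted walk* on $\{f>0\}$ has transitions

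$$p^f(x,x')=\frac{p(x,x')f^+(x')}{\sum_y p(x,y)f^+(y)}.$$

**Lemma 4.1.** *Let $f\le3$ be harmonic with $f(x_0)\ge1/M$. The $f$-tilted walk from any state of $\{f>0\}$ reaches a label almost surely. The tilted walk $\gamma$ from $x_0$ satisfies, for every integer $r\ge1$,*

$$\Pr\big(\lambda(\gamma)>16Kr\big)\le\sqrt{3M}\,2^{-r}.$$

The length of the walk does not enter this bound.

### 4.2 Construction and Guarantee

A connected signed graph $C$ without negative cycles has a *gauge*, that is, a map $g:C\to\{\pm1\}$ with $\operatorname{sgn}W_{uv}=g_ug_v$ on its edges.

**Algorithm 1.** Put $B=\lceil32K^2/\delta\rceil$. At each scale $m$, give every label an independent uniform color out of $BM/2^m$ colors. For each scale $m$, color $c$ and level $2^m\le s<2^{m+1}$, build two SMRSTs $\phi^+_{s,c}$ and $\phi^-_{s,c}$ as follows. Call a label *active* if it has color $c$ at scale $m$.

1. For each active $j$, delete from $S_{j,s}$ the territories $Z_{j',m}$ of all other active labels. Let $T_j$ consist of the nodes that reach $j$ by a $j$-consistent path in the remaining set. Span $T_j$ by a tree of $j$-consistent edges, directed to $j$.
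2. For each component $C$ of the subgraph induced on the uncovered unlabeled nodes, apply the first rule that fits.
   - **(a)** If $C$ has a negative cycle, orient one such cycle and direct the rest of $C$ toward it.
   - **(b)** If $C$ is adjacent to an inactive label, direct a spanning tree of $C$ to that label.
   - **(c)** Fix a gauge $g$ of $C$. Give an edge $uv$ with $u\in C$ and $v\in T_j$ the *type* $g_u\operatorname{sgn}(W_{uv}Q_{vj})$. If edges of both types lead to the same $T_j$, attach a spanning tree of $C$ through one of them in $\phi^+_{s,c}$ and through the other in $\phi^-_{s,c}$.
   - **(d)** Otherwise attach a spanning tree of $C$ through any edge leaving $C$.

The sets $T_j$ are disjoint because $T_j\subseteq Z_{j,m}$. Cycles arise only in rule (a), so both outputs are SMRSTs.

Write $Y_{s,c}=\frac12\big(X(\phi^+_{s,c})+X(\phi^-_{s,c})\big)$. For every active $j$,

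$$(Y_{s,c})_{ij}=\begin{cases}\operatorname{sgn}Q_{ij},& i\in T_j,\\ 0,& i\text{ lies in a component handled by (a), (b) or (c)}.\end{cases}\tag{2}$$

For rule (c), this holds because the path from $i$ has sign $g_i$ times the type of the attaching edge.

The *subfamily of $j$* consists of the $2(M-1)$ SMRSTs in which $j$ is active, one pair for each level. Let $\widehat Q_{ij}$ be the plain average of $X_{ij}$ over this subfamily.

**Theorem 4.2.** *Algorithm 1 produces*

$$l=2KBM=O\big(\delta^{-1}\epsilon^{-1}\log^3(2/\epsilon)\big)$$

*SMRSTs. For each $i\in V_U$ and $j\in V_L$, we have $|\widehat Q_{ij}-Q_{ij}|\le\epsilon$ with probability at least $1-\delta$.*

**Corollary 4.3.** *With medians of averages, $O(\epsilon^{-1}\log^3(2/\epsilon)\log(2/\delta))$ SMRSTs give the same guarantee. In particular, some fixed family of $O(\epsilon^{-1}\log^3(2/\epsilon)\log n)$ SMRSTs gives all entries within $\epsilon$ in this way.*

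*Proof.* Run Algorithm 1 independently $\lceil8\ln(1/\delta)\rceil$ times with failure parameter $1/4$, and take entrywise medians. Hoeffding's inequality gives the first claim. For the second, take $\delta=n^{-2}$ and use a union bound. □

### 4.3 Common Weights

So far, different labels average different forests. Pruning and negative weights remove this dependence, and also the need for medians.

**Theorem 4.4.** *There are $l=O\big(\epsilon^{-1}\log(2/\epsilon)\log^2(2/(\epsilon\delta))\big)$ random pruned forests $\psi_t$ and fixed weights $w_t\in\{\pm1/M\}$ with the following property. For each $i\in V_U$, with probability at least $1-\delta$,*

$$\max_{j\in V_L}\Big|\sum_{t=1}^l w_tX_{ij}(\psi_t)-Q_{ij}\Big|\le\epsilon.$$

*Taking $\delta=1/(2n)$ yields a fixed combination that is accurate in every entry.*

For a single binary label vector, the setting that motivates [1], neither relaxation is needed.

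**Proposition 4.5.** *For every $y\in\{\pm1\}^{V_L}$ and every even $l\ge2$, there are $l$ SMRSTs with $\big\|\frac1l\sum_tX(\phi_t)y-Qy\big\|_\infty\le1/l$.*

## 5 Lower Bounds

### 5.1 Arbitrary Forests

Call an estimator *columnwise* if $\widehat Q_{ij}$ is a function of the values $X_{ij}$ or $\bar X_{ij}$ on the $l$ forests. The function may depend on $j$, on the graph and on all random choices, but not on $i$. This class contains MultiTreeQ and the estimators of Theorem 4.2, Corollary 4.3 and Theorem 4.4.

**Theorem 5.1.** *For $\epsilon\le1/6$ there is a path with two labels on which the following holds. Every columnwise estimator that gives each entry within $\epsilon$ with probability at least $1/2$ uses $l\ge\frac1{6\epsilon}-2$ SMRSTs or pruned forests, whatever their joint distribution.*

*Proof.* Take the path $0,1,\dots,N$ with positive unit edges and labeled ends, where $N=\lfloor1/(3\epsilon)\rfloor$. For $j=N$, the entries $Q_{ij}=i/N$ are at least $3\epsilon$ apart.

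As a function of $i$, the pair $(X_{ij},\bar X_{ij})$ of an SMRST changes at most once. The same holds for $X_{ij}$ of a pruned forest. The estimated column therefore takes at most $l+1$ values, and each is within $\epsilon$ of at most one entry. Taking expectations gives $l+1\ge(N-1)/2$. □

### 5.2 The Samples of MultiTreeQ

In the next two theorems, $\phi_1,\dots,\phi_l$ are independent samples from $\mathbb P_0$. The estimate of column $j$ is $\sum_tw_tX_{ij}(\phi_t)$ or $\sum_tw_t\bar X_{ij}(\phi_t)$. The weights may be chosen after seeing both $Q$ and the samples.

**Theorem 5.2.** *For every $l$ there are a graph with positive unit edges, a label $j$ and a nonempty set $I\subseteq V_U$ with the following property. With probability at least $0.99$, every $w\in\mathbb R^l$ gives error above $\frac1{6\sqrt{2l+1}}$ on at least a quarter of the entries $Q_{ij}$, $i\in I$.*

Success probability $0.9$ for each entry thus requires $\Omega(\epsilon^{-2})$ samples. Theorem 4.2 achieves it with $O(\epsilon^{-1}\log^3(2/\epsilon))$ forests and the same form of estimator.

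**Theorem 5.3.** *For every $N$ there is a graph with weights $\pm1$, one label and $3N$ unlabeled nodes with the following property. With probability at least $1-le^{-N/98}$, all nonnegative weights with sum $1$ give mean absolute error at least $1/30$.*

In particular, the factor $(\alpha/\beta)^2$ in [1, Theorem 4.5] cannot be replaced by any polynomial in $n$.

## 6 Conclusion

When forests may be dependent and weights may depend on the label, the worst-case number of SMRSTs needed for entrywise error $\epsilon$ at fixed confidence is $1/\epsilon$, up to a factor $O(\log^3(2/\epsilon))$. Reweighting independent samples from $\mathbb P_0$ cannot approach this rate.

Two limitations remain. Our constructions use $Q$, and we do not know a comparably accurate sampler that avoids computing it. We also leave open whether the same rate holds for the whole operator with unpruned SMRSTs and weights common to all labels.

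## References

[1] Y. Sun and Z. Zhang. Fast algorithms for the label propagation operator on signed graphs. *NeurIPS*, 2026.

[2] H. Sun and Z. Zhang. Fast estimation for forest matrix of signed graphs. *ICML*, 2026. arXiv:2606.26608.

[3] Y. Pilavcı, P.-O. Amblard, S. Barthelmé, and N. Tremblay. Graph Tikhonov regularization and interpolation via random spanning forests. arXiv:2011.10450.

[4] H. Jaquard, P.-O. Amblard, S. Barthelmé, and N. Tremblay. Random multi-type spanning forests for synchronization on sparse graphs. arXiv:2403.19300.

[5] D. B. Wilson. Generating random spanning trees more quickly than the cover time. *STOC*, 1996.

[6] A. Kassel and R. Kenyon. Random curves on surfaces induced from the Laplacian determinant. *Annals of Probability*, 2017.

[7] M. Fanuel and R. Bardenet. On the number of steps of CyclePopping in weakly inconsistent U(1)-connection graphs. arXiv:2404.14803.

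[8] I. Althöfer. On sparse approximations to randomized strategies and convex combinations. *Linear Algebra and its Applications*, 1994.

[9] A. E. Holroyd and J. Propp. Rotor walks and Markov chains. In *Algorithmic Probability and Combinatorics*, AMS, 2010.

[10] S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Annals of Applied Probability*, 2018.

[11] J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships. *Journal of the ACM*, 2002.

[12] D. A. Levin and Y. Peres. *Markov Chains and Mixing Times*. AMS, 2017.

[13] G. Cormode and S. Muthukrishnan. An improved data stream summary: the count-min sketch and its applications. *Journal of Algorithms*, 2005.

## A Proofs

### A.1 Proof of Lemma 4.1

**The ordinary walk.** Along the untilted walk, $H_{\cdot j}$ is a bounded nonnegative martingale. Started at $v$, the walk therefore visits $Z_{j,m}$ with probability at most $H_{vj}M/2^m$. By (1), its expected load is at most $K$. From any starting state, Markov's inequality gives

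$$\Pr(\text{the untilted walk has load above }16K)\le\tfrac1{16}.\tag{3}$$

A single node $v$ has load at most $\sum_j2H_{vj}=2$.

**Comparison.** Harmonicity gives $\sum_yp(x,y)f^+(y)\ge f(x)$. Hence every finite path $\pi$ from $x$ to $x'$ inside $\{f>0\}$ satisfies

$$p^f(\pi)\le p(\pi)\,\frac{f(x')}{f(x)}.\tag{4}$$

The tilted walk from $x$ thus survives $t$ steps with at most $3/f(x)$ times the untilted probability. This tends to zero, which proves absorption.

**Rounds.** Split the tilted walk into rounds. A round starting at $x$ is *completed* at the first later state $x'$ at which either

- (i) $f(x')>16f(x)$, or
- (ii) the nodes of the round, including that of $x'$, have load above $16K$.

The next round starts at $x'$. A round that reaches absorption without either condition is incomplete.

A completed round without its last state has load at most $16K$, and so does the final incomplete round. Thus $\lambda(\gamma)>16Kr$ forces at least $r$ completed rounds.

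Give a completed round the score $\rho=\sqrt{f(x)/f(x')}$, and an incomplete round the score $0$. Outcomes satisfying (i) contribute at most $1/4$ to the expected score. In all other completed outcomes, (ii) holds and $f(x')\le16f(x)$. By (4) and (3), their contribution is at most

$$\sum_\pi p(\pi)\sqrt{f(x')/f(x)}\le4\cdot\tfrac1{16}.$$

So the expected score is at most $1/2$ from every starting state.

By the strong Markov property, the product of the first $r$ scores has expectation at most $2^{-r}$, where missing rounds score $0$. If $r$ rounds are completed, this product telescopes to at least $\sqrt{f(x_0)/3}\ge(3M)^{-1/2}$. Markov's inequality finishes the proof. □

### A.2 Proof of Theorem 4.2

Each scale contributes $2\cdot2^m\cdot BM/2^m=2BM$ SMRSTs, which gives the stated count. Fix $i$ and $j$, and put $q=|Q_{ij}|$.

**Two walks.** Apply Lemma 4.1 with $x_0=(i,+1)$ and $r=K$ to each of the harmonic functions

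$$f_\pm(v,\tau)=\tfrac1M\pm(\tau Q_{vj}-Q_{ij}).$$

Since $\sqrt{3M}\,2^{-K}<1$, there exist signed walks $\gamma_+$ and $\gamma_-$ from $(i,+1)$ to labels, each of load at most $16K^2$, such that

$$\tau Q_{vj}>Q_{ij}-\tfrac1M\ \text{ along }\gamma_+,\qquad \tau Q_{vj}<Q_{ij}+\tfrac1M\ \text{ along }\gamma_-.\tag{5}$$

Fix these walks before the colors are drawn.

Say that a *collision* occurs if, for some $m$ and some $j'\ne j$, the territory $Z_{j',m}$ meets one of the two walks and $j'$ has the color of $j$ at scale $m$. The colors agree with probability $2^m/(BM)$. Therefore

$$\Pr(\text{collision})\le\frac{\lambda(\gamma_+)+\lambda(\gamma_-)}B\le\delta.$$

Assume there is no collision. Fix a level $s$, put $t=s/M$, and consider the pair at this level in which $j$ is active. Both walks avoid the territories of all other active labels.

**Low levels: $t\le q-1/M$.** If $Q_{ij}>0$, then (5) gives $\tau Q_{vj}>t$ along $\gamma_+$. This walk stays in $S_{j,s}$, uses only $j$-consistent edges, and must end at $j$. Hence $i\in T_j$. If $Q_{ij}<0$, the same argument applies to $\gamma_-$. By (2), the pair has average $\operatorname{sgn}Q_{ij}$ in entry $(i,j)$.

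**High levels: $t\ge q+1/M$.** Now $i$ lies neither in $S_{j,s}$ nor in another active territory, so it belongs to an uncovered component $C$. Suppose rules (a) and (b) do not apply to $C$.

Each walk must leave $C$. It cannot do so into an inactive label or into $T_{j'}$ with $j'\ne j$. Its first exit edge $uv$ therefore ends in $T_j$, where $|Q_{vj}|>t$.

By (5), $\tau Q_{vj}>-t$ along $\gamma_+$ and $\tau Q_{vj}<t$ along $\gamma_-$. So $\tau Q_{vj}$ is positive at the exit of $\gamma_+$ and negative at the exit of $\gamma_-$. At either exit, $\tau=g_ig_u\operatorname{sgn}W_{uv}$, so the sign of $\tau Q_{vj}$ is $g_i$ times the type of $uv$.

The two exit edges thus have opposite types, and rule (c) applies. In every case, (2) shows that the pair has average $0$ in entry $(i,j)$.

**Summation.** The number of low levels lies in $[Mq-2,Mq]$. At most two levels are neither low nor high, and each contributes a value in $[-1,1]$. The sum of the $M-1$ pair averages therefore differs from $(M-1)Q_{ij}$ by at most $4$. Hence $|\widehat Q_{ij}-Q_{ij}|\le4/(M-1)\le\epsilon$. □

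### A.3 Proof of Theorem 4.4

Put $r=\lceil\log_2(M^2/\delta)\rceil$. Call each pair $a=(j,s)$ a *layer*, and write $S_a=S_{j,s}$.

**One tree for each layer.** For $f(v,\tau)=\tau Q_{vj}-s/M$, the set $\{f>0\}$ projects bijectively onto $S_a$. The tilted walk is thus a chain on $S_a$ that uses $j$-consistent edges and is absorbed at $j$.

By Wilson's theorem [5], a finite chain that is almost surely absorbed at $j$ admits a random spanning tree, directed to $j$, in which the path from each state has the law of the loop-erased walk from that state. Draw such a tree $\mathcal T_a$ for every layer.

Each territory $Z_{j',m}$ contains the level sets of the $2^m$ layers of $j'$ at scale $m$. A set of load $\lambda$ therefore meets the level sets of at most $M\lambda$ layers.

Call $a=(j,s)$ *low for $i$* if $s/M\le|Q_{ij}|-1/M$. For such a layer, Lemma 4.1 shows that the path from $i$ in $\mathcal T_a$ meets at most $16KrM$ layers, except with probability $\sqrt{3M}\,2^{-r}$.

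**Packing.** In each repetition $t=1,\dots,r$, color the layers independently and uniformly with $32KrM$ colors. Let $A_a^t$ consist of the nodes of $S_a$ whose path in $\mathcal T_a$ avoids $S_b$ for every other layer $b$ of the same color. Put

$$R_a^t=A_a^t\cap\bigcup_{t'<t}A_a^{t'}.$$

Both sets are closed under taking parents in $\mathcal T_a$, so each is empty or a subtree rooted at the label of $a$.

For a fixed repetition and color, the sets $A_a^t$ are disjoint. They form one pruned forest, which gets weight $1/M$. The sets $R_a^t$ form another, which gets weight $-1/M$. In total there are $64Kr^2M$ pruned forests, which is the stated order.

**Accuracy.** For every layer,

$$\sum_{t=1}^r\big(\mathbb I(i\in A_a^t)-\mathbb I(i\in R_a^t)\big)=\mathbb I\Big(i\in\bigcup_tA_a^t\Big).$$

Say that $a$ *serves* $i$ when this equals $1$. The estimate of $Q_{ij}$ is $\operatorname{sgn}(Q_{ij})/M$ times the number of layers of $j$ that serve $i$. That number is at most $M|Q_{ij}|$. If all layers low for $i$ serve $i$, it is also at least $M|Q_{ij}|-2$, and row $i$ has error at most $2/M\le\epsilon$.

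Suppose the path from $i$ in $\mathcal T_a$ meets at most $16KrM$ layers. Then $i\in A_a^t$ with probability at least $1/2$, independently over $t$. By (1), at most $M$ layers are low for $i$. The failure probability for row $i$ is therefore at most

$$M(\sqrt{3M}+1)2^{-r}\le M^22^{-r}\le\delta.\qquad\square$$

### A.4 Proof of Proposition 4.5

Put $h=Qy$, including the labeled rows. Fix $t\in(0,1)$ and let $S=\{v:|h_v|>t\}$, which contains $V_L$.

The walk tilted by $\tau h_v-t$ is absorbed, by (4). So every node of $S$ reaches a label inside $S$ through edges with $W_{uv}h_uh_v>0$. Span $S$ by a forest of such edges. On $S$ we then have $Xy=\operatorname{sgn}h$.

Let $C$ be a component of the complement of $S$. If it has a negative cycle, apply rule (a), which gives $Xy=0$ on $C$.

Otherwise let $g$ be a gauge of $C$. For $i\in C$, the number $g_ih_i$ is a convex combination of the numbers $g_u\operatorname{sgn}(W_{uv})h_v$ over the edges $uv$ leaving $C$. Each of these has modulus above $t$, while $|h_i|\le t$, so both signs occur. Attaching $C$ through an edge of either sign gives $Xy=g$ or $Xy=-g$ on $C$.

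We obtain two SMRSTs for which $Xy$ averages to $\operatorname{sgn}(h)\,\mathbb I(|h|>t)$. Averaging over $t=(2s-1)/l$ for $s=1,\dots,l/2$ rounds each $h_i$ to a nearest multiple of $2/l$. □

### A.5 Proof of Theorem 5.2

Join two labels by $N$ internally disjoint paths with four edges each. Let $j$ be either label and let $I$ be the set of midpoints, so that $Q_{ij}=1/2$ on $I$.

A sample omits one uniformly random edge from each path, independently. At a midpoint, $X_{ij}$ has the law of $(1+\xi)/2$ and $\bar X_{ij}$ has the law of $(2+\xi+\xi')/4$, where $\xi,\xi'$ are independent uniform signs.

Fix $w$ and put $\omega=\sum_tw_t$. In both cases the error $\Delta$ at a midpoint is $(\omega-1)/2$ plus a weighted sum of independent signs, whose variance is at least $\frac18\sum_tw_t^2$. Therefore

$$\mathbb E\Delta^2\ge\frac{(\omega-1)^2}4+\frac{\omega^2}{8l}\ge\frac1{8l+4},\qquad \mathbb E\Delta^4\le3(\mathbb E\Delta^2)^2.$$

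The Paley–Zygmund inequality gives

$$\Pr\Big(|\Delta|>\frac1{6\sqrt{2l+1}}\Big)\ge\frac{(8/9)^2}3>0.26.$$

The vectors of $l$ observed values at the $N$ midpoints are independent and identically distributed on a finite set. For large $N$, their empirical law is within total variation distance $0.01$ of the true law with probability at least $0.99$. On this event the conclusion holds for all $w$ at once. □

### A.6 Proof of Theorem 5.3

Take $N$ disjoint triangles, each with one negative edge. Join one node of each triangle to the label $j$ by a positive edge, and let $I$ be the set of these nodes.

Each triangle has three tree configurations and two cyclic ones. At its node $i\in I$, we have $X_{ij}=\bar X_{ij}=1$ in a tree configuration and $0$ in a cyclic one. Under $\mathbb P_0$ these values are independent across triangles and have mean $3/5$. The true entry weights each cycle by $2$ [1, Theorem 4.4], so $Q_{ij}=3/7$.

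By Hoeffding's inequality and a union bound, with probability at least $1-le^{-N/98}$ every sample has average at least $3/5-1/14$ over $I$. Every convex combination then has the same property. Its mean error over $I$ is at least $3/5-1/14-3/7=1/10$. Since $I$ contains a third of the unlabeled nodes, the claim follows. □
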